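\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{The training-conditional cost of exchangeable\\ cross-conformal prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{gr2025} observed that the $K$ p-values of cross-conformal prediction are exchangeable, and used this fact to shrink the prediction set while keeping marginal coverage $1-2\alpha$. With large folds, the original set also has coverage at least $1-2\alpha-o(1)$ conditionally on the training data. We ask whether the smaller set inherits this guarantee, and show that it does not for any $K\ge3$. Its worst-case conditional miscoverage is $\alpha\{2+\log(K/2)\}$, up to an error below $0.2\alpha$. With many folds, the miscoverage can exceed $2\alpha$ on a proportion of training sets arbitrarily close to one. Large violations are nevertheless doubly exponentially rare: the worst-case $(1-\delta)$-quantile is $\alpha\{\log\min(K,\log(e/\delta))+O(1)\}$. The same law, with a sharp leading constant, holds for a general class of rules for combining exchangeable p-values and for the exchangeable Markov inequality. Reordering the folds at every prediction restores the guarantee.
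\end{abstract}

\section{Introduction}\label{sec:intro}
Conformal prediction turns the output of any learning algorithm into a prediction set with a finite-sample coverage guarantee \citep{vovk2005}. The guarantee is marginal, meaning that it averages over the test point and over the training sample. A user who trains once and then makes many predictions experiences the coverage \emph{conditional} on the one sample that was drawn. For split conformal prediction and for cross-conformal prediction with large folds, the marginal guarantee also holds conditionally, up to a small error and with high probability \citep{vovk2012,bian2023}.

Cross-conformal prediction \citep{vovk2015,vovk2018} computes one p-value for each of $K$ folds and compares their average with $\alpha$. Its coverage is essentially at least $1-2\alpha$. \citet{gr2025} proved that these p-values are exchangeable. They deduced that a candidate response may be discarded as soon as \emph{any running average} of the p-values is at most $\alpha$. This gives a smaller set with the same marginal guarantee, which they suggest for applications that require many predictions.

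In such applications the folds are typically drawn and numbered once. Given the training data, the first fitted model is one particular function, the second is another, and the p-values need not be exchangeable any more. We therefore ask what the smaller set guarantees conditionally on the training data.

For every $K\ge3$, the conditional $1-2\alpha$ guarantee is lost, however large the folds are. The loss is unavoidable: a fixed monotone combination rule keeps its guarantee conditionally if and only if it is valid under arbitrary dependence. Our main result measures the loss. For large folds, the smallest bound on the conditional miscoverage that holds with probability $1-\delta$, for all distributions and all symmetric algorithms, is
\[
\alpha\,\big\{\log\min\big(K,\log(e/\delta)\big)+O(1)\big\},
\]
where the $O(1)$ term lies between $-6$ and $9$.

Section~\ref{sec:setup} fixes the notation and reviews related work. Section~\ref{sec:reduction} describes cross-conformal p-values given the training data, and Section~\ref{sec:results} contains the main results and two remedies. We evaluate the bounds numerically in Section~\ref{sec:num} and conclude in Section~\ref{sec:disc}. All proofs are in the appendices.

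\section{Problem setup and related work}\label{sec:setup}
Let $Z_i=(X_i,Y_i)$, $i\in[n+1]$, be iid with law $Q$ on $\mathcal Z=\mathcal X\times\mathcal Y$. The first $n=Km$ points are divided into $K\ge2$ numbered folds $I_1,\dots,I_K$ of size $m$. If the division is random, it is independent of the data and we regard it as part of the training data. The real-valued score $s(z;\D)$ is symmetric in the points of the dataset $\D$; an example is the residual score $|y-\hat\mu_\D(x)|$ of a symmetric regression algorithm. Write $s_k(z)=s(z;\D_{[n]\setminus I_k})$ and
\[
P_k(z)=\frac{1+\sum_{i\in I_k}\ind\{s_k(z)\le s_k(Z_i)\}}{m+1},\qquad \mathbf P=(P_1,\dots,P_K).
\]

A \emph{rule} is a Borel set $R\subseteq[0,\infty]^K$ that is closed under decreasing any coordinate. At level $\alpha\in(0,1)$, its prediction set and its training-conditional miscoverage are
\[
\hat C^R_\alpha(x)=\{y:\mathbf P(x,y)/\alpha\notin R\},\qquad
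M^R_\alpha=\pr\big(Y_{n+1}\notin\hat C^R_\alpha(X_{n+1})\mid\D_{[n]}\big).
\]
With $\bar p_\ell=(p_1+\dots+p_\ell)/\ell$, the sets called \texttt{mod-cross}, \texttt{e-mod-cross} and \texttt{eu-mod-cross} by \citet{gr2025} correspond to
\[
R^{\rm mod}=\{\bar p_K\le1\},\qquad
R^{\rm e}=\Big\{\min_{\ell\in[K]}\bar p_\ell\le1\Big\},\qquad
R^{\rm eu}=R^{\rm e}\cup\{p_1\le2-U\},
\]
where $U$ is an independent uniform variable on $(0,1)$. We write $M_\alpha^{\rm e}$ for the miscoverage of $R^{\rm e}$, and similarly for other rules and quantities. All three rules satisfy $\ex M_\alpha\le2\alpha$.

For $\delta\in[0,1)$, we define the \emph{conditional factor} of a rule as
\begin{equation}\label{eq:factor}
c^R(K,\delta)=\inf\Big\{c>0:\ \limsup_{m\to\infty}\ \sup_{Q,s}\ \pr\big(M^R_\alpha>c\alpha\big)\le\delta\ \text{ for all }\alpha\in(0,1)\Big\}.
\end{equation}
It is the worst-case $(1-\delta)$-quantile of $M_\alpha^R/\alpha$ when the folds are large. For finite-sample statements we fix any $\delta'\in(0,1)$ and put
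\[
\eps_m=\sqrt{\frac{\log(K/\delta')}{2m}}.
\]
We also write $H_r=\sum_{i=1}^r1/i$, with $H_0=0$. The words increasing and decreasing are used in the weak sense.

\subsection{Related work}
The closest work is \citet{bian2023}. Their Theorem~4 is stated for the CV+ method of \citet{barber2021}, and its proof shows that
\begin{equation}\label{eq:bb}
\pr\big(M^{\rm mod}_\alpha\le2(\alpha+\eps_m)\big)\ge1-\delta';
\end{equation}
see also \citet[Theorem~6.9]{abb2024}. Hence $c^{\rm mod}(K,\delta)\le2$ for all $K$ and $\delta$. They also show that full conformal prediction and the jackknife+ have no such guarantee, although one is available for stable algorithms \citep{liang2023}. We borrow two of their devices: the comparison of each $P_k$ with a population p-value, and algorithms that depend on a modular sum of the training covariates. Their negative results concern methods without large held-out samples. In ours the folds are large, and the failure comes from the combination rule.

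The average of arbitrarily dependent p-values is a p-value up to a factor of two \citep{ruschendorf1982,vovk2020}, and \citet{vovk2022} describe more general rules through calibrators. \citet{gwr2025} improve these rules for exchangeable p-values by applying them to every initial segment. Their proofs use the exchangeable Markov inequality of \citet{ramdas2023}, who also propose creating exchangeability by a random permutation. \citet{gasparin2026} extends the randomized improvements to the jackknife+. These guarantees are all marginal. To our knowledge, the error of running-average rules conditionally on the ordering has not been determined before.

\section{Cross-conformal p-values given the training data}\label{sec:reduction}
We first remove the data and the level $\alpha$ from the problem. A \emph{p-function} on a finite measure space $(\Omega,\lambda)$ is a measurable map $p:\Omega\to[0,\infty]$ with $\lambda(p\le t)\le t$ for all $t\ge0$. For example, if $P$ is a p-value, then $P/\alpha$ is a p-function under $\pr/\alpha$. For a vector $\bp=(p_1,\dots,p_K)$ of p-functions on the same space, let
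\[
\Phi^R(\bp)=\lambda\{\omega:\bp(\omega)\in R\}.
\]
Let $\pi$ be a uniform random permutation of $[K]$, and $\bp^\pi=(p_{\pi(1)},\dots,p_{\pi(K)})$.

\begin{proposition}\label{prop:upper}
Suppose that $\pr(\Phi^R(\bp^\pi)>c)\le\delta$ for every vector $\bp$ of p-functions. Then, for all $Q$, $s$, $m$ and $\alpha$,
\[
\pr\big(M_\alpha^R>c\alpha+K\eps_m\big)\le\delta+\delta'.
\]
In particular, $c^R(K,\delta)\le c$. If $R$ is a union of sets $\{\bar p_\ell\le v\}$ with $v\ge1$, then $c\alpha+K\eps_m$ can be replaced by $c(\alpha+\eps_m)$.
\end{proposition}

For the converse, let $\Omega$ be a bounded interval with Lebesgue measure. A \emph{family} is a jointly measurable collection of p-functions $p(\theta,\cdot)$ on $\Omega$, indexed by $\theta\in[0,1)$. A \emph{sample} from the family is the vector $\bp$ with $p_k=p(\theta_k,\cdot)$, where $\theta_1,\dots,\theta_K$ are iid uniform.

\begin{proposition}\label{prop:lower}
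Let $\bp$ be a sample from a family on an interval of length $b$, and let $0<\beta<\alpha$ with $\beta b\le1$. There are a distribution $Q$ and a deterministic symmetric regression algorithm, neither depending on $m$, such that with the residual score
\[
\liminf_{m\to\infty}\pr\big(M^R_\alpha>\beta a\big)\ge\pr\big(\Phi^R(\bp)>a\big)
\]
for every rule $R$ and every $a>0$. In particular, $\pr(\Phi^R(\bp)\ge a)>\delta$ implies $c^R(K,\delta)\ge a$.
\end{proposition}

Thus any dependence between the folds can arise given the training data, with a probability that does not vanish as $m$ grows.

\begin{corollary}\label{cor:arb}
For every rule $R$ and every $0\le\delta<K^{-K}$, the factor $c^R(K,\delta)$ is the smallest $c\in[0,\infty]$ such that $\pr(\mathbf P'/\alpha\in R)\le c\alpha$ for all $\alpha\in(0,1)$ and all vectors $\mathbf P'$ of $K$ arbitrarily dependent p-values.
\end{corollary}

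If the conditional guarantee is to hold with probability tending to one, a fixed rule therefore gains nothing from exchangeability.

\section{Conditional coverage of the exchangeable variants}\label{sec:results}

\subsection{A fixed number of folds}
Define
\[
b_K=3+H_r-\frac{4r+2}{K},\qquad r=\lfloor K/4\rfloor .
\]

\begin{theorem}\label{thm:fixed}
For all $Q$, $s$, $m$ and $\alpha$, with probability at least $1-\delta'$,
\begin{equation}\label{eq:fixed}
M_\alpha^{\rm e}\le\{2+\log(K/2)\}\,(\alpha+\eps_m).
\end{equation}
Moreover, for $0\le\delta<K^{-K}$,
\[
b_K\le c^{\rm e}(K,\delta)\le2+\log(K/2)<b_K+0.2 .
\]
Finally, $c^{\rm e}(K,\delta)\ge7/3$ for every $K\ge3$ and every $\delta<2/27$.
\end{theorem}

The guarantee \eqref{eq:bb} thus extends to \texttt{e-mod-cross} if and only if $K=2$. Since $2/27>0.05$, it fails for $K\ge3$ already at $95\%$ confidence.

The example behind the constant $7/3$ is simple. The first model gives its smallest p-values to a region of probability $\alpha$, and the rule rejects that region after seeing $P_1$. The next two models give large p-values there, which no longer matters. They give their smallest p-values to a second region, of probability $4\alpha/3$, where $P_1,P_2,P_3$ have means $5\alpha/3$, $2\alpha/3$ and $2\alpha/3$. The three can be coupled so that their average is constantly $\alpha$, and then the second region is rejected as well.

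\subsection{Undercoverage on most training sets}
With many folds, violations need not be rare.

\begin{theorem}\label{thm:most}
For every $\delta\in(0,1)$,
\[
\liminf_{K\to\infty}c^{\rm e}(K,\delta)\ge
\begin{cases}
3-2\delta,&\delta\le1-1/\sqrt2,\\
1+\{\delta(2-\delta)\}^{-1/2},&\delta>1-1/\sqrt2.
\end{cases}
\]
The right-hand side is always larger than $2$.
\end{theorem}

For instance, the median of $M_\alpha^{\rm e}$ can exceed $2.15\alpha$. There are also problems in which $M_\alpha^{\rm e}$ exceeds $2\alpha$ by a fixed margin on $99\%$ of training sets, for all large $m$. The marginal guarantee is then met through overcoverage on the remaining $1\%$.

\subsection{The worst-case quantile}
Exchangeability still has consequences once a positive failure probability $\delta$ is allowed. The marginal guarantee and Markov's inequality give $c^{\rm e}(K,\delta)\le2/\delta$ for all $K$. The true dependence on $\delta$ is far weaker. Write
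\[
K_\delta=\min\{K,\log(e/\delta)\}.
\]

\begin{theorem}\label{thm:main}
For all $K\ge2$ and $\delta\in(0,1)$,
\[
\log K_\delta-6\le c^{\rm e}(K,\delta)\le\log K_\delta+9 .
\]
In finite samples, with probability at least $1-\delta-\delta'$,
\begin{equation}\label{eq:main}
M_\alpha^{\rm e}\le(\log K_\delta+9)(\alpha+\eps_m).
\end{equation}
\end{theorem}

In words, a conditional miscoverage of $t\alpha$, with $t$ large, requires at least of order $e^t$ folds, and its worst-case probability is then $\exp(-e^{t+O(1)})$. The upper bound rests on the fact that fold $k$ enters every running average with weight at most $1/k$. The order of the folds is therefore influential only at the beginning of the sequence.

\begin{remark}\label{rem:eu}
Since $R^{\rm e}\subseteq R^{\rm eu}$, all the lower bounds apply to \texttt{eu-mod-cross}. The proofs show that \eqref{eq:fixed} and \eqref{eq:main} hold for it too, simultaneously for all values of $U$, after $1/2$ is added to the factor.
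\end{remark}

\subsection{Other combination rules}
We call $f:[0,\infty]\to[0,\infty]$ a \emph{regular calibrator} if it is decreasing, left-continuous and zero on $(1,\infty]$, and satisfies
\[
\int_0^1f\le1,\qquad f(0)=f(0+)>1,\qquad \int_0^hf\le C_fh^\gamma\quad(h>0)
\]
for some $C_f<\infty$ and $\gamma\in(0,1]$. The associated rule
\begin{equation}\label{eq:Rf}
R^f=\Big\{\max_{\ell\in[K]}\frac1\ell\sum_{k=1}^\ell f(p_k)\ge1\Big\}
\end{equation}
has level $\alpha$ for exchangeable p-values \citep{gwr2025}, so that $\ex M^f_\alpha\le\alpha$.

\begin{theorem}\label{thm:cal}
Let $f$ be a regular calibrator and let $W$ be a standard exponential variable. There is a unique $\kappa>0$ with $\ex f(\kappa W)=1$. For all $K\ge2$ and $\delta\in(0,1)$,
\[
\big|c^f(K,\delta)-\kappa\log K_\delta\big|\le C,
\]
where $C$ depends only on $f$.
\end{theorem}

\begin{remark}[Why the exponential law appears]
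Arrange the test points along a line, and let fold $k$ assign the value $t-\kappa\log k$ to each point $t\ge\kappa\log k$. At $t=\kappa\log\ell$, the first $\ell$ values are $\kappa\log(\ell/k)$, which are quantiles of $\kappa W$. The rule is thus close to its threshold along a whole segment of length $\kappa\log K$. Lemma~\ref{lem:cal} shows that no arrangement does substantially better. The rule $R^{\rm e}$ is \eqref{eq:Rf} with $f(x)=2-x$, for which the same equation gives $\kappa=1$.
\end{remark}

The upper bound is not specific to conformal prediction. Let $E_1,\dots,E_K$ be arbitrarily dependent e-values, that is, nonnegative variables with mean at most one, and let $\pi$ be an independent uniform permutation. Define
\[
\rho_\alpha(\pi)=\pr\Big(\max_{\ell\in[K]}\frac1\ell\sum_{k=1}^\ell E_{\pi(k)}\ge\frac1\alpha\ \Big|\ \pi\Big).
\]
This is the error rate of someone who draws the ordering once and then reuses it. The exchangeable Markov inequality states that $\ex\rho_\alpha(\pi)\le\alpha$.

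\begin{theorem}\label{thm:emi}
For all $\alpha,\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\rho_\alpha(\pi)\le\alpha\,(\log K_\delta+5).
\]
The coefficient of $\log K_\delta$ cannot be lowered, whatever additive constant replaces $5$.
\end{theorem}

\subsection{Restoring the guarantee}
One remedy is to keep the fitted models but draw a new ordering for every test point. Another keeps the order fixed and ignores the shortest running averages. For $L\in[K]$, let
\[
R^{(L)}=\Big\{\min_{L\le\ell\le K}\bar p_\ell\le1\Big\}.
\]
Both remedies give subsets of the \texttt{mod-cross} set, and neither requires additional training.

\begin{theorem}\label{thm:fix}
\emph{(a)} Suppose that the folds are reordered by an independent uniform permutation at each test point, and that $U$ is redrawn as well. With probability at least $1-\delta'$, the training-conditional miscoverage of \texttt{e-mod-cross} and of \texttt{eu-mod-cross} is at most $2(\alpha+\eps_m)$.

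\emph{(b)} For $\delta\in(0,1)$, with probability at least $1-\delta-\delta'$,
\[
M_\alpha^{(L)}\le\Big(2+\frac{8+4\sqrt{\log(1/\delta)}}{\sqrt L}\Big)(\alpha+\eps_m).
\]
Conversely, if $\eta\in(0,1/2]$ satisfies $\pr\big(\mathrm{Bin}(L,1/2)\ge(1/2+\eta)L\big)>\delta$, then
\[
\liminf_{K\to\infty}c^{(L)}(K,\delta)\ge2+\eta/6.
\]
\end{theorem}

For fixed $\delta<1/2$ and $L\to\infty$, the central limit theorem allows $\eta=(1+o(1))z_{1-\delta}/(2\sqrt L)$, where $z_{1-\delta}$ is the standard normal quantile. For small $\delta$ and large $L$, the order $\sqrt{\log(1/\delta)/L}$ of the excess in (b) is therefore sharp.

\section{Numerical illustration}\label{sec:num}
Table~\ref{tab:fixed} evaluates the bounds of Theorem~\ref{thm:fixed}. Take $\alpha=0.1$ and ten large folds. The conditional coverage of \texttt{mod-cross} is asymptotically at least $80\%$, whereas the worst case for \texttt{e-mod-cross} lies between $63.9\%$ and $65\%$. To recover $80\%$ by changing the level alone, it suffices to use $\alpha=0.055$, and $\alpha=0.058$ is not enough. The resulting set need not be contained in the original \texttt{mod-cross} set.

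\begin{table}[ht]
\centering
\begin{tabular}{c|cccccc}
\hline
$K$&2&3&5&10&20&50\\
\hline
Lower bound&2&2.33&2.80&3.50&4.18&5.10\\
Upper bound&2&2.41&2.92&3.61&4.31&5.22\\
\hline
\end{tabular}
\caption{Bounds on $c^{\rm e}(K,\delta)$ for $\delta<K^{-K}$, rounded outwards.}
\label{tab:fixed}
\end{table}

The calibrators $(2-2x)_+$, $2\cdot\ind\{x\le1/2\}$ and $(-\log x)_+$ are associated with the arithmetic mean, the median and the geometric mean. All three are regular. Their constants in Theorem~\ref{thm:cal} are $\kappa\approx0.63$, $\kappa=1/(2\log2)\approx0.72$ and $\kappa\approx0.74$, respectively.

\section{Discussion}\label{sec:disc}
Exchangeability of cross-conformal p-values is a property of their marginal law. A method that exploits it with a fixed ordering pays in conditional coverage, and we have determined the worst-case price up to an additive constant. Table~\ref{tab:summary} compares the methods.

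\begin{table}[ht]
\centering
\begin{tabular}{l|c}
\hline
Method&Conditional factor at confidence $1-\delta$\\
\hline
\texttt{mod-cross}&$\le2$\\
\texttt{e/eu-mod-cross}, fixed order&$\log\min\{K,\log(e/\delta)\}+O(1)$\\
\texttt{e-mod-cross}, fixed order, $\ell\ge L$&$\le2+O\big(\sqrt{\log(e/\delta)/L}\big)$\\
\texttt{e/eu-mod-cross}, new order per test point&$\le2$\\
\hline
\end{tabular}
\caption{Training-conditional guarantees for large folds. Every method listed has marginal coverage at least $1-2\alpha$ and trains $K$ models.}
\label{tab:summary}
\end{table}

When one trained system serves many predictions, we recommend drawing a new ordering for each of them. The drawback is that two queries with the same covariates may receive different sets.

Our lower bounds use deliberately unstable algorithms. They limit what can be guaranteed without assumptions and do not predict the behavior of common learners. The extreme values in Table~\ref{tab:fixed} are attained in our examples with a probability that is small unless $K$ is small. The additive constants in Theorem~\ref{thm:main} are not optimized, and \eqref{eq:main} improves on \eqref{eq:fixed} only when $K$ is in the thousands. We have not determined the exact value of $c^{\rm e}(K,0)$ for $K\ge3$ within the interval given by Theorem~\ref{thm:fixed}.

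\newpage
\appendix
\section{Auxiliary results}\label{sec:aux}
If $p$ is a p-function and $\phi\ge0$ is decreasing with $\phi(\infty)=0$, the layer-cake formula gives
\begin{equation}\label{eq:layer}
\int\phi(p)\,d\lambda\le\int_0^\infty\phi(x)\,dx .
\end{equation}
For a regular calibrator $f$, let $\nu$ be the measure on $(0,1]$ with $f(x)=\nu([x,\infty))$. Then $\int\min(x,h)\,\nu(dx)=\int_0^hf$, and $\ex f(V)=\int\pr(V\le x)\,\nu(dx)$ for every random variable $V\ge0$. Hence
\[
\Psi(\sigma):=\ex f(W/\sigma)=\int(1-e^{-\sigma x})\,\nu(dx),\qquad\sigma>0,
\]
is finite, concave and differentiable, with positive derivative. It increases from $0$ to $f(0)>1$. So there is a unique $\kappa$ with $\Psi(1/\kappa)=1$.

\subsection{Upper bounds}
The first lemma bounds an indicator by a sum of functions of single coordinates, as in the duality approach of \citet{ruschendorf1982}.

\begin{lemma}\label{lem:mean}
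For p-functions $p_1,\dots,p_K$ with $K\ge2$, and $v\in[1,2]$,
\[
\lambda\Big\{p_1\le v\ \text{ or }\ \min_{\ell\in[K]}\bar p_\ell\le1\Big\}\le2+\log(K/2)+\frac{(v-1)^2}2 .
\]
\end{lemma}
\begin{proof}
Put $h=K/2\ge1$ and define
\[
g(t)=\begin{cases}e^{-t},&t\le\log h,\\ (1+\log h-t)_+/h,&t>\log h,\end{cases}
\qquad t_k=\int_{k-1}^k\log\min(u,h)\,du .
\]
The function $g$ is nonnegative, decreasing and convex. It satisfies $g(t)\ge1-t$, and $\int_t^\infty g=e^{-t}-1/K$ for $t\le\log h$. We have $t_1=-1$ and $t_k\le\log h$.

The average $\bar t_\ell$ equals $\log\ell-1$ if $\ell\le h$, and $\log h-h/\ell$ if $\ell>h$. In both cases $g(1+\bar t_\ell)=1/\ell$. If $\bar p_\ell\le1$, Jensen's inequality therefore gives
\[
\sum_{k=1}^\ell g(p_k+t_k)\ge\ell\,g(\bar p_\ell+\bar t_\ell)\ge1 .
\]
Let $\phi(x)=1$ for $x\le v$ and $\phi(x)=g(x-1)$ for $x>v$. This function is decreasing, and the indicator of the set in the statement is at most $\phi(p_1)+\sum_{k=2}^Kg(p_k+t_k)$. Now
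\[
\int_0^\infty\phi=1+\int_0^\infty g+\int_0^{v-1}(1-g)\le2-\frac1K+\frac{(v-1)^2}2 .
\]
By Jensen's inequality again,
\[
\sum_{k=2}^K\int_{t_k}^\infty g=\sum_{k=2}^Ke^{-t_k}-\frac{K-1}K\le\int_1^K\frac{du}{\min(u,h)}-\frac{K-1}K=\log h+\frac1K .
\]
Adding the two bounds and using \eqref{eq:layer} completes the proof.
\end{proof}

\begin{lemma}\label{lem:cal}
For a regular calibrator $f$ and p-functions $p_1,\dots,p_K$ with $K\ge1$,
\[
\Phi^f(\bp)\le\kappa\log(K+1)+\kappa/\Psi'(1/\kappa).
\]
\end{lemma}
\begin{proof}
Let $A=\{\bp\in R^f\}$ and assume that $a=\lambda(A)>0$. Put $\sigma=\log(K+1)/a$. On $A$, let $\tau$ be the first index with $\sum_{k\le\tau}f(p_k)\ge\tau$, and let $N_x=\#\{k\le\tau:p_k\le x\}$. Then $\int(N_x/\tau)\,\nu(dx)\ge1$ on $A$.

The weights $w_k=\log(1+1/k)$ decrease and sum to $\log(K+1)$. On $A$,
\[
\sum_{k=1}^Kw_k\ind\{p_k\le x\}\ge\sum_{k=\tau-N_x+1}^\tau w_k=-\log\Big(1-\frac{N_x}{\tau+1}\Big).
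\]
The left side has integral at most $x\log(K+1)$. By Jensen's inequality,
\[
\frac1a\int_A\frac{N_x}{\tau+1}\,d\lambda\le1-e^{-\sigma x}.
\]
In addition,
\[
\int_A\Big(\frac{N_x}\tau-\frac{N_x}{\tau+1}\Big)d\lambda\le\sum_{k=1}^K\frac{\lambda(p_k\le x)}{k(k+1)}\le x .
\]
We integrate these bounds against $\nu$, and use $\int x\,\nu(dx)\le1$ and the concavity of $\Psi$:
\[
1\le\Psi(\sigma)+\frac1a\le1+\Psi'(1/\kappa)\Big(\sigma-\frac1\kappa\Big)+\frac1a .
\]
Multiplying by $a$ and rearranging gives the claim.
\end{proof}

The next lemma uses the martingale method for random permutations of \citet{maurey1979}.

\begin{lemma}\label{lem:conc}
Let $E_1,\dots,E_K\ge0$ satisfy $\int E_k\,d\lambda\le1$. For $L\in[K]$, let
\[
E^*=\max_{L\le\ell\le K}\frac1\ell\sum_{k=1}^\ell E_{\pi(k)} .
\]
With probability at least $1-\delta$ over $\pi$,
\[
\lambda(E^*\ge1)\le2+2\sqrt{\log(1/\delta)/L}.
\]
If all $E_k\le B$, the first term $2$ can be replaced by $1+\sqrt{8B/L}$.
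\end{lemma}
\begin{proof}
After discarding a null set, all $E_k$ are finite. We bound $F(\pi)=\int\min(E^*,1)^2\,d\lambda$, which is at least $\lambda(E^*\ge1)$.

Fix $\omega$ and let $\mu=K^{-1}\sum_kE_k(\omega)$. Read from $\ell=K$ downwards, the running averages form a nonnegative martingale started at $\mu$. Doob's maximal inequality gives $\pr(E^*\ge x)\le\mu/x$, and so
\[
\ex\min(E^*,1)^2=\int_0^12x\,\pr(E^*\ge x)\,dx\le2\mu .
\]
If $E_k\le B$, the $L$-th average has variance at most $B\mu/L$, so $\ex(E^*-\mu)^2\le4B\mu/L$ by Doob's $L^2$ inequality. Since $\min(E^*,1)^2\le\mu+(E^*-\mu)\min(E^*,1)$, the Cauchy--Schwarz inequality gives $\ex\min(E^*,1)^2\le\mu(1+\sqrt{8B/L})$. Integrating over $\omega$, we obtain $\ex F\le2$ in general and $\ex F\le1+\sqrt{8B/L}$ in the bounded case.

Now exchange the entries of $\pi$ in positions $k<j$. Only partial sums with $k\le\ell<j$ change, and each increases by at most $E_{\pi(j)}$. Thus $E^*$ increases by at most $E_{\pi(j)}/\max(k,L)$. The map $x\mapsto\min(x,1)^2$ is increasing and $2$-Lipschitz on $[0,\infty)$, so $F$ increases by at most $d_k=2/\max(k,L)$. The same bound applies to the reverse exchange.

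Given $\pi(1),\dots,\pi(k-1)$, such exchanges form a bijection between the permutations with any two possible values of $\pi(k)$. The $k$-th increment of the Doob martingale of $F$ therefore lies, conditionally on the past, in an interval of length $d_k$. As $\sum_kd_k^2\le8/L$, the Azuma--Hoeffding inequality \citep{mcdiarmid1989} yields
\[
\pr(F>\ex F+t)\le\exp\Big(-2t^2\Big/\sum_kd_k^2\Big)\le e^{-Lt^2/4}.\qedhere
\]
\end{proof}

For p-functions $p_k$, apply the lemma to $E_k=(2-p_k)_+$, with the measure $\lambda/2$ and $B=2$. If a running average of the $p_k$ is at most $1$, the corresponding average of the $E_k$ is at least $1$. Hence, with probability at least $1-\delta$,
\begin{equation}\label{eq:late}
\Phi^{(L)}(\bp^\pi)\le\min\Big\{4,\ 2+\frac8{\sqrt L}\Big\}+4\sqrt{\frac{\log(1/\delta)}L}.
\end{equation}

\subsection{Constructions}
In the next two lemmas, $f$ is either a regular calibrator or the function $2-x$. In the second case, $\kappa=\gamma=1$.

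\begin{lemma}\label{lem:pert}
There are $A,h_0>0$, depending only on $f$, such that for $0<h\le h_0$ the function
\[
\Lambda_h(w)=\kappa w+\kappa h-Ah^\gamma(1-e^{-\gamma w}),\qquad w\ge0,
\]
is positive and increasing, and $\ex f(\Lambda_h(W))\ge1$. For $f(x)=2-x$ one can take $A=2$ and $h_0=1/2$.
\end{lemma}
\begin{proof}
The function is increasing, and hence positive, if $Ah_0^\gamma\le\kappa$. For $f(x)=2-x$ it remains to note that $\ex\Lambda_h(W)=1+h-2h\cdot\frac12=1$.

For a calibrator, fix $x_1\in(0,1]$ with $f(x_1)\ge1$, and put $\zeta=1-e^{-\gamma x_1/(2\kappa)}$. Choose $A$ such that
\[
A\zeta/2\ge\max\{\kappa,\ C_f\kappa^\gamma e^{2/\kappa}\}.
\]
Then choose $h_0\le1$ with $Ah_0^\gamma\le\min(1,\kappa)$ and $\kappa h_0\le x_1/2$. Write $V=\Lambda_h(W)$ and $\eta=A\zeta h^\gamma/2$, so that $\kappa h\le\eta\le1$.

For $x\in[x_1,1]$, the event $\kappa W\le x+\eta$ implies $V\le x$. Indeed, if $\kappa W\le x_1/2$, then $V\le x_1/2+\kappa h\le x$. Otherwise $V\le\kappa W+\kappa h-2\eta\le x$. The density of $\kappa W$ is at least $e^{-2/\kappa}/\kappa$ on $[0,2]$, so
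\[
\pr(V\le x)-\pr(\kappa W\le x)\ge\eta e^{-2/\kappa}/\kappa,\qquad x\in[x_1,1].
\]
For every $x>0$, this difference is at least $-\min(x,\kappa h)/\kappa$, because $V\le\kappa W+\kappa h$. Integrating against $\nu$ and using $\nu([x_1,1])\ge1$, we get
\[
\kappa\{\ex f(V)-1\}\ge\eta e^{-2/\kappa}-C_f(\kappa h)^\gamma\ge0 .\qedhere
\]
\end{proof}

Prescribing a different p-function for each of $N$ folds would give an event of probability $N^{-N}$. The next construction groups the folds so that the probability is only exponentially small, at a bounded cost in $\Phi^f$.

\begin{lemma}\label{lem:blocks}
There is an integer $N_0$, depending only on $f$, with the following property. For all integers $N_0\le N\le K$, there is a family whose sample satisfies
\[
\pr\Big(\Phi^f(\bp)\ge\kappa\{\log(N/N_0)-1\}\Big)>e^{-4N}.
\]
For $f(x)=2-x$ one can take $N_0=32$.
\end{lemma}
\begin{proof}
Take $A$ and $h_0$ from Lemma~\ref{lem:pert}. Choose an integer $u_0\ge2$ with $2/u_0\le h_0$ and $2Au_0^{-\gamma}\le\kappa$, and set $N_0=2u_0^2$. For $f(x)=2-x$ we take $u_0=4$. Define
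\[
T(u)=\kappa\log u+Au^{-\gamma}-A(u/N)^\gamma,\qquad u\in[u_0,N/u_0],
\]
and extend $T$ continuously by constants on both sides. Inside the interval, $0\le uT'(u)\le\kappa$.

For $\ell\in[u_0,N/u_0]$, let $h=1/\ell+\ell/N\le h_0$. We claim that
\begin{equation}\label{eq:time}
\kappa h+T(\ell)-T(u)\le\Lambda_h(\log(\ell/u)),\qquad0<u\le\ell .
\end{equation}
For $u\ge u_0$ and $w=\log(\ell/u)$, we have
\[
T(\ell)-T(u)=\kappa w-A\ell^{-\gamma}(e^{\gamma w}-1)-A(\ell/N)^\gamma(1-e^{-\gamma w}).
\]
The claim follows from $e^{\gamma w}-1\ge1-e^{-\gamma w}$ and $\ell^{-\gamma}+(\ell/N)^\gamma\ge h^\gamma$. It extends to $u<u_0$ because $\Lambda_h$ is increasing.

\emph{The family.} Let $n_0=0$, $n_1=1$ and $n_{j+1}=n_j+\lceil n_j^2/N\rceil$ for $j\ge1$. Let $J$ be the last index with $n_J\le N$. Note that $n_{j+1}\le2n_j$ for $1\le j\le J$. On $\Omega=[T(u_0),T(N/u_0))$, define the p-function of \emph{type} $j\in[J]$ as $t-T(n_j)$ for $t\ge T(n_j)$, and as $\infty$ elsewhere. Give type $j$ probability $(n_j-n_{j-1})/n_J$.

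Let $G$ be the event that $p_k$ has type $j$ whenever $n_{j-1}<k\le n_j$ and $j\le J$. For such $k$ we have $n_j-n_{j-1}\ge k^2/(4N)$. This is clear for $j=1$, and follows from $k\le2n_{j-1}$ for $j\ge2$. Since $N!\ge(N/e)^N$,
\[
\pr(G)\ge\prod_{k=1}^N\Big(\frac k{2N}\Big)^2\ge(2e)^{-2N}>e^{-4N}.
\]

\emph{The rejected set.} Suppose that $G$ occurs. Take $\ell=n_j\in[u_0,N/u_0]$ and $t\in[T(n_j),T(n_{j+1}))$. Then
\[
t-T(\ell)\le\kappa\log(n_{j+1}/n_j)\le\kappa h .
\]
Every $k\le\ell$ has a type $i\le j$ with $n_i\ge k$. By \eqref{eq:time},
\[
p_k(t)=t-T(n_i)\le t-T(k)\le\Lambda_h(\log(\ell/k)).
\]
The function $v\mapsto f(\Lambda_h(\log(1/v)))$ is increasing on $(0,1]$, so its right Riemann sums are at least its integral. Therefore
\[
\frac1\ell\sum_{k=1}^\ell f(p_k(t))\ge\int_0^1f\big(\Lambda_h(\log(1/v))\big)\,dv=\ex f(\Lambda_h(W))\ge1,
\]
and $\bp(t)\in R^f$. The first $n_j\ge u_0$ is at most $2u_0\le N/u_0$. The intervals just considered thus cover $[T(2u_0),T(N/u_0))$, whose length is at least
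\[
\kappa\log(N/N_0)-2Au_0^{-\gamma}\ge\kappa\{\log(N/N_0)-1\}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:core}
Let $0<x<b$ and $q\in(0,1)$. For $j\in\{0,1\}$, let $r_j$ be a function on $[0,x)$ that is either identically $\infty$, or nonnegative and affine with slope $\pm1$. Let $S_j\subset[0,\infty)$ be a finite union of intervals of total length $b-x$, disjoint from the range of $r_j$. Suppose that
\begin{equation}\label{eq:core}
q\int_{S_1}(t-1)\,dt+(1-q)\int_{S_0}(t-1)\,dt<0 .
\end{equation}
Then there is a family on $[0,b)$ whose samples have the following properties. On $[0,x)$ we have $p_k=r_{J_k}$, where the $J_k$ are iid Bernoulli$(q)$. As $K\to\infty$, $\lambda\{\omega\in[x,b):\bar p_K(\omega)>1\}\to0$ in probability.
\end{lemma}
\begin{proof}
Let $\theta$ encode a Bernoulli$(q)$ variable $J$ and an independent uniform rotation of $[x,b)$, viewed as a circle. On $[0,x)$ set $p(\theta,\cdot)=r_J$. On $[x,b)$, apply the rotation and then a measure-preserving map to $S_J$. On $[0,\infty)$, the image of $\lambda$ under $p(\theta,\cdot)$ is a restriction of Lebesgue measure, so $p(\theta,\cdot)$ is a p-function.

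For each $\omega\in[x,b)$, the values $p_k(\omega)$ are iid and bounded, with a law that does not depend on $\omega$. Their mean is less than $1$ by \eqref{eq:core}. By the law of large numbers and Fubini's theorem, the measure in the statement has expectation tending to zero.
\end{proof}

\section{Proofs of the results}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Given the training data, define on $\mathcal Z\times[0,1]$
\[
P_k^*(z,u)=Q\{z':s_k(z')>s_k(z)\}+u\,Q\{z':s_k(z')=s_k(z)\}.
\]
This function is uniformly distributed under $\tilde Q=Q\otimes\mathrm{Unif}[0,1]$. Conditionally on $s_k$, the scores in fold $k$ are iid. The one-sided Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \citep{massart1990} shows that, with probability at least $1-e^{-2m\eps_m^2}=1-\delta'/K$, their empirical upper tail is nowhere more than $\eps_m$ below the true one. As in \citet[Lemma~1]{bian2023}, it follows that
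\begin{equation}\label{eq:dkw}
P_k^*(z,u)\le P_k(z)+\eps_m\qquad\text{for all }k,z,u
\end{equation}
with probability at least $1-\delta'$.

Let $\lambda=\tilde Q/\alpha$. Set $p_k=(P_k^*-\eps_m)/\alpha$ where $P_k^*\ge\eps_m$, and $p_k=\infty$ elsewhere. These are p-functions. Under \eqref{eq:dkw}, we have $\bp\le\mathbf P/\alpha$ outside a set of $\tilde Q$-probability at most $K\eps_m$. Therefore $M_\alpha^R\le\alpha\Phi^R(\bp)+K\eps_m$.

Permuting the folds as blocks preserves the law of the data. By the symmetry of $s$, it permutes the functions $s_1,\dots,s_K$, and hence $p_1,\dots,p_K$. So $\Phi^R(\bp)$ has the same law as $\Phi^R(\bp^\pi)$, with $\pi$ independent of the data. Conditioning on the data and using the hypothesis gives $\pr(\Phi^R(\bp)>c)\le\delta$. This proves the first claim. Taking $\delta'=1/m$ and $m\to\infty$ gives $c^R(K,\delta)\le c$.

For the last claim, use instead $\lambda=\tilde Q/(\alpha+\eps_m)$ and $p_k=P_k^*/(\alpha+\eps_m)$. Under \eqref{eq:dkw}, $\bar P_\ell\le v\alpha$ implies $\bar p_\ell\le v$ whenever $v\ge1$. Hence $M^R_\alpha\le(\alpha+\eps_m)\Phi^R(\bp)$, and we conclude in the same way.
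\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Translate the interval to $[0,b)$ and set $p(\theta,\omega)=\infty$ for $\omega\ge b$. Under $Q$, let $Y=0$ and let $X=(X',X'')$ be uniform on $[0,1)\times[0,1/\beta)$. The algorithm returns
\[
\hat\mu_\D(x',x'')=\exp\{-p(\theta_\D,x'')\},\qquad\theta_\D=\sum_{Z_i\in\D}X_i'\pmod1 .
\]
It is deterministic and symmetric.

The fold sums $\xi_k=\sum_{i\in I_k}X_i'$ are iid uniform modulo one, and model $k$ uses $\theta_k=\sum_{j\ne k}\xi_j$ modulo one. The $K\times K$ matrix with zero diagonal and ones elsewhere is invertible. So every nonzero integer combination of the $\theta_k$ is a nonzero integer combination of the $\xi_k$, modulo one. All nontrivial Fourier coefficients of the law of $(\theta_1,\dots,\theta_K)$ therefore vanish, and the $\theta_k$ are iid uniform. Thus $p_k=p(\theta_k,\cdot)$, $k\in[K]$, is a sample from the family for every $m$.

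For $z=((x',x''),0)$, we have $Q\{z':s_k(z')\ge s_k(z)\}\le\beta p_k(x'')$. By the DKW inequality, with probability tending to one,
\[
P_k(z)\le\beta p_k(x'')+m^{-1/4}\qquad\text{for all $k$ and all such $z$}.
\]
The right side is at most $\alpha p_k(x'')$ unless $p_k(x'')<m^{-1/4}/(\alpha-\beta)$. On this event,
\[
M^R_\alpha\ge\beta\Big\{\Phi^R(\bp)-\frac{Km^{-1/4}}{\alpha-\beta}\Big\}.
\]
The law of $\Phi^R(\bp)$ does not depend on $m$, so the first claim follows.

Now suppose that $\pr(\Phi^R(\bp)\ge a)>\delta$, and let $0<c<a'<a$. Take $\alpha<\min(1,1/b)$ and $\beta=c\alpha/a'$. The first claim, applied with $a'$, shows that $c$ violates the condition in \eqref{eq:factor}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:arb}]
Let $c_0=\sup_\bp\Phi^R(\bp)$. Any p-values $\mathbf P'$ give p-functions $\mathbf P'/\alpha$ under $\pr/\alpha$. Conversely, given p-functions, enlarge $\Omega$ so that $\lambda(\Omega)>1$, with $p_k=\infty$ on the added part. With $\alpha=1/\lambda(\Omega)$, the variables $\min(\alpha p_k,1)$ are p-values under $\alpha\lambda$, and they are rejected whenever $\bp\in R$. Hence $c_0$ is the constant described in the statement.

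Proposition~\ref{prop:upper} gives $c^R(K,\delta)\le c_0$. Every finite Borel measure on $[0,\infty]^K$ is the image of Lebesgue measure on an interval, so any vector of p-functions can be realized on an interval. Take the family that selects each of its $K$ components with probability $1/K$. A sample reproduces the vector with probability at least $K^{-K}>\delta$, and Proposition~\ref{prop:lower} gives $c^R(K,\delta)\ge c_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The upper bounds follow from Proposition~\ref{prop:upper} and Lemma~\ref{lem:mean} with $v=1$. Taking $v=2$ covers \texttt{eu-mod-cross} for all values of $U$.

For every $\ell\ge2$ there are $\ell$ uniform variables on $[0,1]$ with constant sum $\ell/2$ \citep{gaffke1981}. Indeed, for a uniform $u$, one can combine pairs $(u,1-u)$ with at most one triple $(u,\,u+\frac12,\,-2u)$, reduced modulo one. Define
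\[
a_1=1,\qquad a_{2i}=1/i\quad(1\le i\le r),\qquad a_K=2(K-2r-1)/K,
\]
and let all other $a_\ell$ be zero. Put $\tau_\ell=a_1+\dots+a_\ell$, with $\tau_0=0$, and $A_\ell=[\tau_{\ell-1},\tau_\ell)$. Then $\tau_K=b_K$.

On each nonempty $A_\ell$, choose functions $u_{\ell,1},\dots,u_{\ell,\ell}$ that are uniform on $[0,1]$ under normalized Lebesgue measure, with sum $\ell/2$ if $\ell\ge2$. On $A_\ell$, set
\[
p_k=\tau_{\ell-1}-\tau_{k-1}+a_\ell u_{\ell,k}\quad(k\le\ell),\qquad p_k=\infty\quad(k>\ell).
\]
The function $p_k$ maps $A_k,\dots,A_K$ to consecutive intervals starting at zero and preserves measure, so it is a p-function. On $A_1$ we have $p_1\le1$. On every other nonempty $A_\ell$,
\[
\sum_{k=1}^\ell p_k=\sum_{j<\ell}ja_j+\frac{\ell a_\ell}2=\ell .
\]
Indeed, the middle expression is $1+2(i-1)+1$ for $\ell=2i\le2r$, and $1+2r+(K-2r-1)$ for $\ell=K$. Hence $\Phi^{\rm e}(\bp)=b_K$, and the proof of Corollary~\ref{cor:arb} gives $c^{\rm e}(K,\delta)\ge b_K$.

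With $x=K/(4r+2)$, the gap between the two bounds is
\[
2+\log(K/2)-b_K=\{\log(2r+1)-H_r\}+\{\log x+1/x-1\}.
\]
The first term increases in $r$ to $\log2$ minus Euler's constant, which is less than $0.12$. For $K\ge5$ we have $x\in[4/5,7/6]$, and the second term is less than $0.03$. For $K=2,3,4$, the gaps are $0$, $\log(3/2)-1/3$ and $\log2-1/2$. All are less than $0.2$.

Finally, take the three p-functions constructed for $K=3$, and the family that selects each with probability $1/3$. Since $a_2=0$, the second and third functions can be exchanged without affecting rejection. For any $K\ge3$, the first three members of a sample therefore give $\Phi^{\rm e}=7/3$ with probability at least $2/27$. Proposition~\ref{prop:lower} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:most}]
Fix $q\in(\delta,1)$, $x\in(0,1]$ and $z>0$. In Lemma~\ref{lem:core}, take $b=1+z$ and
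\[
r_1(\omega)=1-x+\omega,\quad S_1=[0,b)\setminus[1-x,1),\qquad r_0=\infty,\quad S_0=[0,b-x).
\]
Twice the left side of \eqref{eq:core} equals
\[
q(z^2+x^2-1)+(1-q)\{(z-x)^2-1\}=z^2+x^2-2(1-q)zx-1 .
\]
This is negative if $x=1$ and $z<2(1-q)$. When $q>1-1/\sqrt2$, it is also negative if $z<\{q(2-q)\}^{-1/2}$ and $x=(1-q)z$, and this choice has $x<1$.

If $J_1=1$, then $p_1\le1$ on $[0,x)$. Also, $\bar p_K\le1$ on all of $[x,b)$ except a set whose measure tends to zero in probability. For every $a<1+z$, it follows that
\[
\liminf_{K\to\infty}\pr\big(\Phi^{\rm e}(\bp)\ge a\big)\ge q>\delta .
\]
Proposition~\ref{prop:lower} gives $\liminf_Kc^{\rm e}(K,\delta)\ge1+z$. Let $z$ increase to its bound, and then let $q$ decrease to $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L=\lfloor4\log(e/\delta)\rfloor$, so that $L\ge\max\{4,4\log(1/\delta)\}$. If $K\le L$, then $K\le4K_\delta$, and Lemma~\ref{lem:mean} gives $\Phi^{\rm e}\le2+\log(2K_\delta)$. If $K>L$, then $L\le4K_\delta$. We apply Lemma~\ref{lem:mean} to the first $L$ components of $\bp^\pi$, and \eqref{eq:late} to the longer averages. With probability at least $1-\delta$,
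\[
\Phi^{\rm e}(\bp^\pi)\le2+\log(2K_\delta)+4+2<\log K_\delta+9 .
\]
Proposition~\ref{prop:upper} gives both upper bounds. For \texttt{eu-mod-cross}, use $v=2$ in Lemma~\ref{lem:mean}.

For the lower bound, let $N=\min\{K,\lfloor\frac14\log(1/\delta)\rfloor\}$. Then $e^{-4N}\ge\delta$ and $K_\delta\le4N+5$. If $N<32$, then $\log K_\delta<6$ and there is nothing to prove. Otherwise, Lemma~\ref{lem:blocks} with $f(x)=2-x$ and Proposition~\ref{prop:lower} give
\[
c^{\rm e}(K,\delta)\ge\log(N/32)-1\ge\log K_\delta-\log133-1>\log K_\delta-6 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cal}]
The existence and uniqueness of $\kappa$ were shown at the start of Appendix~\ref{sec:aux}. Let $L=\lfloor\log(e/\delta)\rfloor$, so that $L\ge\max\{1,\log(1/\delta)\}$ and $\min(K,L)\le K_\delta$. By Lemma~\ref{lem:cal}, the averages with $\ell\le\min(K,L)$ reject a set of measure at most $\kappa\log(2K_\delta)+\kappa/\Psi'(1/\kappa)$. If $K>L$, apply Lemma~\ref{lem:conc} to $E_k=f(p_k)$, as \eqref{eq:layer} allows. With probability at least $1-\delta$, the remaining averages reject a set of measure at most $4$. Proposition~\ref{prop:upper} gives the upper bound.

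For the lower bound, take $N$ as in the previous proof. If $N<N_0$, then $K_\delta\le4N_0+1$, and the bound holds for a large enough $C$. Otherwise $K_\delta\le9N$, and we apply Lemma~\ref{lem:blocks} and Proposition~\ref{prop:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:emi}]
Take $L$ as in the previous proof and let $L'=\min(K,L)$. Every running average with $\ell\le L'$ is at most $\sum_{k\le L'}E_{\pi(k)}/k$. By Markov's inequality, these averages contribute at most $\alpha H_{L'}\le\alpha(1+\log K_\delta)$ to $\rho_\alpha(\pi)$. If $K>L$, apply Lemma~\ref{lem:conc} to the functions $\alpha E_k$ under $\lambda=\pr/\alpha$. With probability at least $1-\delta$, the remaining averages contribute at most $4\alpha$.

Suppose that the bound held with $\kappa'\log K_\delta+C'$ in place of $\log K_\delta+5$, for some $\kappa'<1$. Given p-functions, enlarge $\Omega$ as in the proof of Corollary~\ref{cor:arb} and let $\alpha=1/\lambda(\Omega)$. For any regular calibrator $f$, the variables $f(p_k)/\alpha$ are e-values under $\alpha\lambda$. Proposition~\ref{prop:upper} would then give $c^f(K,\delta)\le\kappa'\log K_\delta+C'$. However, for $B>1$ the calibrator $B\,\ind\{x\le1/B\}$ has
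\[
\kappa=\frac{-1}{B\log(1-1/B)},
\]
which tends to $1$ as $B\to\infty$. This contradicts Theorem~\ref{thm:cal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fix}]
(a) We use the following result of \citet[Appendix~B]{gwr2025}. If $P'_1,\dots,P'_K$ are exchangeable p-values and $U$ is an independent uniform variable, then for every $t>0$,
\[
\pr\Big(\min\Big\{\frac{P_1'}{2-U},\ \min_{\ell\in[K]}\bar P'_\ell\Big\}\le t\Big)\le2t .
\]
Condition on training data satisfying \eqref{eq:dkw}. Let $\pi$ be the new permutation and let $V$ be another independent uniform variable. The variables $P_k'=P^*_{\pi(k)}(Z_{n+1},V)$ are exchangeable and uniform. Miscoverage by either set implies the displayed event with $t=\alpha+\eps_m$.

(b) The upper bound follows from \eqref{eq:late} and Proposition~\ref{prop:upper}. For the lower bound, apply Lemma~\ref{lem:core} with $q=x=1/2$, $b=2+\eta/6$ and
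\[
r_1(\omega)=1+\frac\eta2-\Big(\frac34-\omega\Big),\qquad r_0(\omega)=1+\frac\eta2+\Big(\frac34-\omega\Big).
\]
Both ranges lie in $[0,2]$. Let $S_j$ be the complement in $[0,b)$ of the range of $r_j$. The left side of \eqref{eq:core} is $\eta/6+\eta^2/72-\eta/4<0$.

With probability larger than $\delta$, at least $(1/2+\eta)L$ of $J_1,\dots,J_L$ equal one. In that case, for all $\omega\in[0,1/2)$,
\[
\bar p_L(\omega)\le1+\frac\eta2-2\eta\Big(\frac34-\omega\Big)\le1 .
\]
On $[1/2,b)$, we have $\bar p_K\le1$ outside a set whose measure tends to zero in probability. For every $a<b$, it follows that $\pr(\Phi^{(L)}(\bp)\ge a)>\delta$ for all large $K$. Proposition~\ref{prop:lower} completes the proof.
\end{proof}

\end{document}
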